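\documentclass[a4paper,11pt]{article}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}

\title{Sign Encodings and an Elementary Proof\\ for Improper Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hazan and Ma that over-complete dictionaries can be learned improperly, in polynomial time, under an arbitrary data distribution. The original proof bounds the Rademacher width of a sum-of-squares relaxation. Ours encodes a vector by the signs of a few prediction errors and trains the predictors by one pass of subgradient descent. Its analysis consists of one identity and one moment bound. The argument also removes the multiplicative loss in the reconstruction error, and lowers the exponent of the running time from $O(p^2)$ to $O(p)$.
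\end{abstract}

\section{Introduction}

Dictionary learning is the problem of describing vectors $x\in\R^d$ as combinations $Ay$ of $r$ unknown atoms, with coefficients of small $\ell_1$ norm $|y|_1\le k$. If the purpose is compression, there is no need to find $A$: any short code that reconstructs the data about as well as the best dictionary will do.

Hazan and Ma~\cite{HM16} built a framework for unsupervised learning on this observation. Their main theorem~\cite[Theorem 4.1]{HM16} states that for all $p\ge1$ and $\delta>0$, dictionaries are learnable with encoding length $\tilde O(k^2r^{1/p}/\delta^2)$ and bias $\delta+O(\eps^\star)$, where $\eps^\star$ is the error of the best dictionary. The sample complexity is $d^{O(p)}$, and the running time is a polynomial of degree $O(p^2)$.

\paragraph{Main results.} We reprove this theorem by an elementary argument.
\begin{enumerate}
\item The algorithm solves no convex program. The analysis needs no sum-of-squares proofs, matrix concentration or Rademacher generalization bounds. The only concentration inequality used is Hoeffding's, in a routine final step that boosts the confidence.
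\item The conclusion is somewhat stronger. The bias is $\delta$, the running time is $d^{O(p)}$, and the encoder is a deterministic map into $O(pk^2r^{1/p}/\delta^2)$ bits.
\end{enumerate}

\paragraph{Structure of this paper.} Section~\ref{sec:framework} recalls the learning model. Section~\ref{sec:overview} gives the algorithm, the theorem and the idea behind them. Section~\ref{sec:analysis} contains the complete proof.

\subsection{Previous work}

The only earlier proof of the theorem that we know of is the original one~\cite{HM16}. It projects a batch of examples onto a sum-of-squares relaxation of a factorization-norm ball, encodes by sampling entries, and decodes by matrix completion. The width of the relaxation is bounded through a sum-of-squares H\"older inequality and the matrix Bernstein inequality, and a further reduction passes from batches to single examples. We keep two of its ideas: reading the data at random coordinates, and bounding a maximum over $r$ atoms by a sum of high powers.

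Bhaskara and Tai~\cite{BT19} later gave a greedy algorithm that also avoids generative assumptions and outputs an actual, larger dictionary. Their guarantee is a different one. It concerns squared Euclidean error on a given data matrix, and the sparsity of their codes grows as the inverse fourth power of the excess squared error.

The other ingredients of our proof are also known in their own settings. Sending one bit that compares the message with its conditional median is Horstein's feedback scheme~\cite{Hor63}, generalized by posterior matching~\cite{SF11}. Signs of prediction errors serve as messages in quantized Kalman filtering~\cite{RGR06}. Low-degree $\ell_1$ regression is a standard tool of improper agnostic learning~\cite{KKMS08}, and moment bounds are the usual way to exploit limited independence~\cite{BR94}.

Our training rule is online gradient descent~\cite{Zin03} followed by online-to-batch conversion~\cite{CCG04}. We rely on the fact that a constant step size makes the signs of the residuals nearly uncorrelated with the features. Angelopoulos, Jordan and Tibshirani~\cite{AJT25} study this phenomenon under the name of gradient equilibrium, and it is closely related to defensive forecasting~\cite{VTS05}. Our contribution is to take as features the monomials in the code's own earlier bits, and to observe that this decorrelation alone forces a small reconstruction error.

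\section{The formal framework}\label{sec:framework}

Let $\D$ be an unknown distribution on $\R^d$, with $d\ge2$. The reconstruction error of an encoder $h$ and a decoder $g$ is
\[
\loss_\D(h,g)=\E_{x\sim\D}\Big[\frac1d\,|x-g(h(x))|_1\Big].
\]
A \emph{dictionary} is a matrix $A\in[-1,1]^{d\times r}$. The class $\cH^{\mathrm{dict}}_k$ has one pair for each dictionary: $h_A(x)$ minimizes $|x-Ay|_1$ over $|y|_1\le k$ (with ties broken by least Euclidean norm), and $g_A(y)=Ay$. We write
\[
\eps^\star=\inf_A\ \loss_\D(h_A,g_A),
\]
and assume $\eps^\star<\infty$, as otherwise there is nothing to prove. The learner knows $d,r,k$ and can sample from $\D$. For this class, the notion of learnability in~\cite[Definition 2.1]{HM16} reads as follows.

\begin{definition}
The class $\cH^{\mathrm{dict}}_k$ is \emph{$C$-learnable} with encoding length $m$ and bias $\gamma$ if, for all $\eps,\beta>0$, some algorithm turns $\mathrm{poly}(d,1/\eps,\log(1/\beta))$ samples into a pair $(h,g)$, possibly outside the class, such that
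\begin{enumerate}
\item $\loss_\D(h,g)\le\eps^\star+\gamma+\eps$ with probability at least $1-\beta$;
\item every codeword $h(x)$ has at most $m$ bits.
\end{enumerate}
\end{definition}

The parameters that describe $(h,g)$, like the dictionary itself, are shared by all examples and are not part of a codeword.

\paragraph{Notation.} We write $x(j)$ for the $j$-th coordinate of $x\in\R^d$, and $|\cdot|_1$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms. The function $\sign$ acts coordinatewise, with $\sign(0)=1$. Running time counts arithmetic operations, comparisons and roundings of real numbers.

For $\sigma\in\{\pm1\}^m$ and $S\subseteq[m]$, let $\sigma_S=\prod_{t\in S}\sigma_t$, so that $\sigma_\emptyset=1$. Given an even integer $q\ge2$, put
\[
\cS=\{S\subseteq[m]:1\le|S|\le q\},\qquad N=|\cS|\le m^q,\qquad \phi(\sigma)=(\sigma_S)_{S\in\cS}\in\{\pm1\}^N.
\]

\section{A family of sign encodings and efficient dictionary learning}\label{sec:overview}

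A \emph{sign encoding} is specified by coordinates $j_1,\dots,j_m\in[d]$ and weight vectors $w_S\in\R^d$, one for each $S\in\cS$. The weights define $m$ predictors,
\begin{equation}\label{eq:predictor}
f_t(\sigma)=\sum_{S\in\cS:\ \max S=t}\sigma_{S\setminus\{t\}}\,w_S\ \in\R^d,\qquad t=1,\dots,m.
\end{equation}
Thus $f_t$ is a polynomial of degree less than $q$ in the bits $\sigma_1,\dots,\sigma_{t-1}$. The codeword $h(x)=\sigma$ is computed one bit at a time. Bit $t$ is the sign of the $t$-th residual at coordinate $j_t$, and the decoder averages the predictions:
\begin{equation}\label{eq:code}
e_t=x-f_t(\sigma),\qquad \sigma_t=\sign\big(e_t(j_t)\big),\qquad g(\sigma)=\frac1m\sum_{t=1}^m f_t(\sigma).
\end{equation}

\subsection{Learning a sign encoding: overview}

\begin{algorithm}[ht]
\caption{One-pass training of a sign encoding}\label{alg:train}
{\bf Given:} length $m$ and even degree $q$. Set $R=kr^{1/q}\sqrt{qm}$ and $\eta=2R/N$.
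\begin{enumerate}
\item {\bf Initialization:} Draw $j_1,\dots,j_m\in[d]$ independently and uniformly. Set $w^1_S=0$ for all $S\in\cS$.
\item {\bf Training:} For $i=1,\dots,N$, let $(h^i,g^i)$ be the sign encoding with weights $w^i$. Draw $x^i\sim\D$ and encode it with $h^i$, obtaining the codeword $\sigma^i$ and the residuals $e^i_1,\dots,e^i_m\in\R^d$. For every $S\in\cS$, set
\begin{equation}\label{eq:update}
w^{i+1}_S=w^i_S+\eta\,\sigma^i_{S\setminus\{t\}}\sign(e^i_t),\qquad\text{where }t=\max S.
\end{equation}
\item {\bf Output:} Return $(h^i,g^i)$ for a uniformly random $i\in[N]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For all $\delta>0$ and $p\ge1$, the class $\cH^{\mathrm{dict}}_k$ is $C$-learnable with encoding length $O(pk^2r^{1/p}/\delta^2)$ and bias $\delta$. More precisely, for every $\beta\in(0,1)$, the learner achieves $\loss_\D(h,g)\le\eps^\star+\delta$ with probability at least $1-\beta$, using $d^{O(p)}\log(2/\beta)$ samples and time $d^{O(p)}\log^2(2/\beta)$. Both $h$ and $g$ can be evaluated in time $d^{O(p)}$.
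\end{theorem}

All implied constants are absolute. If $p>\ln(3r)$, one may run the learner with $\ln(3r)$ in place of $p$. The length is therefore $O(k^2r^{1/p}\log(3r)/\delta^2)$ uniformly in $p$, and Theorem~\ref{thm:main} implies~\cite[Theorem 4.1]{HM16}. We derive it by repetition from the following bound for a single run.

\begin{theorem}\label{thm:expect}
For every $m\ge1$ and even $q\ge2$, the output $(h,g)$ of Algorithm~\ref{alg:train} satisfies
\[
\E\big[\loss_\D(h,g)\big]\le\eps^\star+2kr^{1/q}\sqrt{q/m}.
\]
\end{theorem}

\noindent{\bf Proof overview of Theorem~\ref{thm:expect}:} For intuition only, suppose that $x=Ay$, that there are no ties, and that $f_t$ is the coordinatewise conditional median of $x$ given the earlier bits. The bits are then independent and unbiased. So $\sigma_t$ is uncorrelated with the prediction, and the expected total error $\E\sum_t|e_t(j_t)|$ equals $\E\sum_t\sigma_tx(j_t)$. This is at most $k$ times the expected largest correlation of a random sign vector with one of $r$ atoms, which gives $O(k\sqrt{m\log 2r})$. The dictionary appears only in the analysis.

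Conditional medians need tables of exponential size. However, $q$-wise independence already bounds the largest correlation by $r^{1/q}\sqrt{qm}$. It only requires each bit to be uncorrelated with the monomials of degree less than $q$ in the earlier bits, and this is the stationarity condition of the update~\eqref{eq:update}. We measure the failure of $q$-wise independence along the run by
\begin{equation}\label{eq:mu}
\mu=\frac1N\sum_{i=1}^N\phi(\sigma^i).
\end{equation}
We never need to bound $\mu$. The correlation with the atoms contributes at most $R(1+\|\mu\|^2)$, the predictions contribute exactly $R(1-\|\mu\|^2)$, and these add up to $2R$.

\section{Analysis of Sign Encodings}\label{sec:analysis}

The two lemmas below are deterministic: they hold for every run of Algorithm~\ref{alg:train}, with $\mu$ as in~\eqref{eq:mu}.

\subsection{Guarantees of training}

\begin{lemma}\label{lem:identity}
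The residuals at the queried coordinates satisfy
\[
\frac1N\sum_{i=1}^N\sum_{t=1}^m|e^i_t(j_t)|=\frac1N\sum_{i=1}^N\sum_{t=1}^m\sigma^i_t\,x^i(j_t)+R\,(1-\|\mu\|^2).
\]
\end{lemma}

\begin{proof}
Define $u^i\in\R^{\cS}$ by $u^i_S=w^i_S(j_{\max S})$. Since $\sigma^i_t$ is the sign of $e^i_t(j_t)$, equations~\eqref{eq:predictor} and~\eqref{eq:code} give
\[
\sum_t|e^i_t(j_t)|=\sum_t\sigma^i_t\,e^i_t(j_t)=\sum_t\sigma^i_t\,x^i(j_t)-\inner{u^i,\phi(\sigma^i)}.
\]
For the same reason, coordinate $j_t$ of~\eqref{eq:update} reads $u^{i+1}=u^i+\eta\,\phi(\sigma^i)$. As $u^1=0$ and $\|\phi(\sigma^i)\|^2=N$,
\[
\sum_i\inner{u^i,\phi(\sigma^i)}=\eta\sum_{i'<i}\inner{\phi(\sigma^{i'}),\phi(\sigma^i)}=\frac\eta2\big(\|N\mu\|^2-N^2\big)=NR\,(\|\mu\|^2-1).
\]
Averaging the first display over $i$ completes the proof.
\end{proof}

\subsection{Correlation with the atoms}

\begin{lemma}\label{lem:moment}
For all $a_1,\dots,a_r\in[-1,1]^m$,
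\[
\frac kN\sum_{i=1}^N\max_{\ell\in[r]}|\inner{a_\ell,\sigma^i}|\le R\,(1+\|\mu\|^2).
\]
\end{lemma}

\begin{proof}
Fix $a\in[-1,1]^m$. On $\{\pm1\}^m$ we can expand $\inner{a,\sigma}^q=c_0+\inner{c,\phi(\sigma)}$ with $c_0\in\R$ and $c\in\R^\cS$. For uniform $\xi\in\{\pm1\}^m$ the monomials $\xi_S$ are orthonormal, so
\[
c_0^2+\|c\|^2=\E\inner{a,\xi}^{2q}\le 1\cdot3\cdots(2q-1)\cdot m^q\le(qm)^q.
\]
For the first inequality, expand the power. Each term has expectation at most $1$, and the expectation is zero unless the $2q$ indices can be matched into equal pairs. There are $1\cdot3\cdots(2q-1)$ matchings, each with $m^q$ choices of indices. The second inequality is AM--GM. Cauchy--Schwarz now gives
\[
\frac1N\sum_i\inner{a,\sigma^i}^q=c_0+\inner{c,\mu}\le(qm)^{q/2}(1+\|\mu\|^2)^{1/2}.
\]
Since $q$ is even, Jensen's inequality yields
\[
\frac1N\sum_i\max_\ell|\inner{a_\ell,\sigma^i}|\le\Big(\sum_{\ell=1}^r\frac1N\sum_i\inner{a_\ell,\sigma^i}^q\Big)^{1/q}\le r^{1/q}\sqrt{qm}\,(1+\|\mu\|^2)^{1/(2q)}.
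\]
Multiply by $k$ and increase the last exponent to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expect}}

\begin{proof}
Fix any dictionary $A$, and write $x^i=Ay^i+z^i$ with $y^i=h_A(x^i)$. Let $a_\ell=(A_{j_1\ell},\dots,A_{j_m\ell})$. Since $|y^i|_1\le k$,
\[
\sum_t\sigma^i_t\,x^i(j_t)\le k\max_\ell|\inner{a_\ell,\sigma^i}|+\sum_t|z^i(j_t)|.
\]
Substitute this into Lemma~\ref{lem:identity} and apply Lemma~\ref{lem:moment}. The terms in $\|\mu\|^2$ cancel, and dividing by $m$ leaves
\begin{equation}\label{eq:pathwise}
\frac1{Nm}\sum_{i,t}|e^i_t(j_t)|\le\frac1{Nm}\sum_{i,t}|z^i(j_t)|+\frac{2R}m.
\end{equation}

We now take expectations. On the right, $z^i$ is independent of $j_t$, so $\E|z^i(j_t)|=\loss_\D(h_A,g_A)$.

On the left, $e^i_t$ is also independent of $j_t$. Indeed, throughout the run, the weights $w_S$ with $\max S=t$ and the residuals $e_t$ are computed from the samples and the first $t-1$ bits of their codewords alone. By induction on $t$, those bits are functions of the samples and of $j_1,\dots,j_{t-1}$. Hence $\E|e^i_t(j_t)|=\frac1d\E|e^i_t|_1$.

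Finally, $x^i$ is independent of $(h^i,g^i)$, and $x^i-g^i(h^i(x^i))=\frac1m\sum_te^i_t$. By the triangle inequality and~\eqref{eq:pathwise},
\[
\E\big[\loss_\D(h,g)\big]=\frac1N\sum_i\frac1d\E\Big|\frac1m\sum_te^i_t\Big|_1\le\frac1{Nm}\sum_{i,t}\E|e^i_t(j_t)|\le\loss_\D(h_A,g_A)+\frac{2R}m.
\]
Take the infimum over $A$, and note that $R/m=kr^{1/q}\sqrt{q/m}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to choose the parameters and to pass from expectation to high probability.

\begin{proof}
\emph{Clipping.} Let $\pi$ clip each coordinate to $[-k,k]$. Every $v$ in the cube $[-k,k]^d$ satisfies
\[
|x-v|_1=|x-\pi(x)|_1+|\pi(x)-v|_1,
\]
and every dictionary reconstruction $Ay$ lies in this cube. So replacing $x$ by $\pi(x)$ lowers $\eps^\star$, and the error of any reconstruction in the cube, by the same amount. We let the encoder apply $\pi$ first, and may then assume that $\D$ is supported on the cube, provided our decoders take values there. To ensure this we clip their outputs, which cannot increase the error. Now the error on each example lies in $[0,2k]$, and $\eps^\star\le k$. We may also assume $\delta<k$, since otherwise the empty code with decoder $0$ suffices.

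\emph{Parameters.} Set
\[
q=2\lceil p\rceil,\qquad m=\big\lceil64\,qk^2r^{2/q}/\delta^2\big\rceil=O(pk^2r^{1/p}/\delta^2).
\]
If $m>d^2$, no learning is needed. Round each coordinate toward zero to a multiple of $\delta$. The error is at most $\delta$, and the code has at most $d\lceil\log_2(3k/\delta)\rceil\le d\sqrt m\le m$ bits. So assume $m\le d^2$. Then $N\le d^{2q}$ and $k/\delta\le d$.

\emph{Repetition.} By Theorem~\ref{thm:expect}, one run of Algorithm~\ref{alg:train} has expected loss at most $\eps^\star+\delta/4$. By Markov's inequality, its loss is at most $\eps^\star+\delta/2$ with probability at least
\[
1-\frac{\eps^\star+\delta/4}{\eps^\star+\delta/2}\ge\frac\delta{6k}.
\]
Among $L=\lceil(6k/\delta)\ln(2/\beta)\rceil$ independent runs, at least one is this good, except with probability $\beta/2$. Return the pair with the least average error on $V=\lceil32(k/\delta)^2\ln(4L/\beta)\rceil$ fresh samples.

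Hoeffding's inequality~\cite{Hoe63} states that an average of $V$ independent $[0,2k]$-valued variables differs from its mean by more than $s$ with probability at most $2\exp(-Vs^2/(2k^2))$. So all $L$ averages are within $\delta/4$ of the true losses, except with probability $\beta/2$. With probability at least $1-\beta$, the returned pair therefore has loss at most $\eps^\star+\delta$.

\emph{Cost.} The learner draws $LN+V\le d^{O(p)}\log(2/\beta)$ samples. One encoding, decoding or update takes $O(N(q+d))\le d^{O(p)}$ operations, and the learner performs $O(L(N+V))$ of them. The total time is $d^{O(p)}\log^2(2/\beta)$.
\end{proof}

\section{Conclusions}

To compete with the best dictionary, it is enough to record signs of prediction errors and to train the predictors so that these signs are nearly $q$-wise independent. Such signs correlate only weakly with the atoms. Up to the dictionary's own error, that correlation bounds the reconstruction error. This proves the dictionary learning theorem of Hazan and Ma without constructing a relaxation of the set of dictionaries. Their separate result on spectral autoencoders is not addressed here.

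\end{document}
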